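# Decentralized Online Classification with Anonymous Labels: Minimax Regret for Every Delay Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized online classification, a learner routes each instance to one of $K$ classification functions and learns their accuracies from true labels that arrive up to $D$ slots late. Tekin and van der Schaar assume that each late label identifies its instance. We determine what this assumption is worth. For i.i.d. data and accuracies that are $\alpha$-Hölder in a $d$-dimensional context, the minimax regret with anonymous labels is of order $T(K^{p/2}D^2/T)^{\alpha/(p\alpha+d)}$, where $p=8/3$ for $D=1$ and $p=4$ for every $D\ge2$. Identified labels give the exponent in $T$ corresponding to $p=2$. For large $T$ our bounds match up to a factor $(\ln K)^{\alpha/(p\alpha+d)}$. The loss does not come from bandit feedback: in ordinary supervised learning, the sample complexity $\epsilon^{-2}$ becomes $\epsilon^{-8/3}$ with one slot of anonymous delay, and $D^2\epsilon^{-4}$ with two or more.

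## I. Introduction

Stream mining systems for network security, surveillance and health monitoring often obtain their ground truth from a separate process, such as a queue of cases under review. This process may report that an attack has been confirmed without saying which of the recent connections carried it. It may also reorder cases according to their content.

Tekin and van der Schaar [1] model a network of classifiers as a cooperative contextual bandit. They allow labels to be delayed by a bounded number of slots, and assume that the slot which generated each label is known. We ask what happens when it is not.

The question depends on a particular feature of their model: the feedback is a *label*, not a reward. The learner computes the reward by comparing the label with a prediction. Anonymous rewards can still be added up to evaluate an arm. The sum of anonymous labels, in contrast, is the same whichever classifiers were called.

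We show that the minimax regret with delay bound $D$ is, up to a small power of $\ln K$, of order

$$
T\left(\frac{K^{p/2}D^2}{T}\right)^{\frac{\alpha}{p\alpha+d}},\qquad
p=\begin{cases}8/3,&D=1,\\ 4,&D\ge2.\end{cases}\tag{1}
$$

For Lipschitz accuracies and a scalar context, the optimal regret is $T^{2/3}$ with identified labels. With anonymous labels it is $T^{8/11}$ for $D=1$ and $T^{4/5}$ for $D=2$. The exponent guaranteed in [1] corresponds to $p=3$. Thus it can be beaten when $D=1$, and no algorithm attains it when $D\ge2$.

The exponents arise as follows. Accuracy can be estimated from the covariance between sums of predictions and sums of labels over blocks of $B$ slots. With $n$ samples the noise is $\sqrt{B/n}$, and labels that cross block boundaries add a bias $D/\sqrt B$. Balancing these gives $(D^2/n)^{1/4}$. When $D=1$, placing the boundaries adaptively reduces the bias to $B^{-3/2}$, which gives $n^{-3/8}$. Our main contribution is to prove that no other use of the stream does better. We do this by constructing causal queues that remove the dependence between labels and predictions to first order, without changing a single label.

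Section II reviews related work and Section III gives the model. Section IV presents the algorithm and its regret bound, and Section V proves the lower bound. Section VI treats supervised learning, memoryless delays and non-stochastic arrivals. Section VII concludes.

## II. Related Work

With immediate feedback, the optimal regret for Hölder contextual bandits has exponent $(\alpha+d)/(2\alpha+d)$ [2]. A bounded delay of identified feedback does not change this exponent [3].

Feedback that does not identify its slot has been studied for *rewards*. In [4] the arm is revealed but the slot is not. In [5], [6] only sums of rewards are seen, and the regret remains $\tilde O(\sqrt T)$. Wan, Sun and Zhang [7] obtain $\tilde\Theta(T^{2/3})$ for adversarial losses that are split adaptively over time. Their lower bound, like ours, uses pending feedback as a buffer, but it relies on divisible losses and a drifting loss sequence. With i.i.d. rewards, playing an arm for $n$ slots reveals its sample mean to within $O(D/n)$ under any delay rule. Our lower bound has i.i.d. data and indivisible labels, and its exponent persists when all predictions are visible.

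The closest model with anonymous *labels* is learning from label proportions, where $\tilde O(\epsilon^{-2})$ samples suffice for data-independent bags of fixed size [8], [9]. Related models include attribution sets [10] and broken samples [11]. To our knowledge, optimal rates under data-dependent local reordering were not known. Table I summarizes the comparison.

**Table I. Comparison with related work.**

| | Feedback | Data | Delays or bags | Rate |
|---|---|---|---|---|
| [1] | identified labels | arbitrary contexts | bounded | regret exponent of $p=3$ |
| [5] | anonymous rewards | i.i.d. | independent | $\tilde O(\sqrt T)$ regret |
| [7] | anonymous rewards | adversarial | adaptive | $\tilde\Theta(T^{2/3})$ regret |
| [8], [9] | label counts | i.i.d. | independent | $\tilde O(\epsilon^{-2})$ samples |
| This work | anonymous labels | i.i.d. | adaptive | regret (1); $\Theta(D^2\epsilon^{-p})$ samples |

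We borrow several ideas. Estimating a loss from the covariance of bag sums appears in [8]. Comparing jittered streams at coarse time scales appears in stepping-stone detection [12]. An analogous $n^{-1/4}$ rate, and averaging over block offsets, occur in volatility estimation under measurement noise [13], [14]. Our exploration rule is inverse gap weighting [15], analyzed by the induction of [16], [17]. Our queues are related to permuting channels [18], and we compose them as in the group privacy argument of [19].

## III. Problem Formulation

Fix one of the $M$ learners of [1]. It can call its own classification functions $\mathcal F_i$, or another learner, which owns at most $F_{\max}$ functions. An anonymous label cannot be forwarded to the learner that made the prediction, so we let a request name the index of the function to be run. An unused index selects the first function. This gives $K=|\mathcal F_i|+(M-1)F_{\max}\ge2$ arms, and arm $k$ has a known cost $c_k\in[0,1]$.

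Slot $t$ has a context $x_t\in[0,1]^d$, a label $y_t\in\{\pm1\}$ and predictions $\hat y_{1,t},\dots,\hat y_{K,t}\in\{\pm1\}$. These tuples are i.i.d. with an unknown law. In each slot:

1. The learner sees $x_t$ and draws an arm $a_t$ from a distribution determined by its observations so far.
2. It sees and outputs $\hat y_t=\hat y_{a_t,t}$.
3. A *delay rule* delivers some of the outstanding labels as an unordered multiset.

The label $y_t$ must be delivered in one of the slots $t,\dots,t+D$. The bound $D\ge1$, called $L_{\max}$ in [1], is known. The rule is unknown and causal: its decision in slot $t$ may depend on everything that has happened so far and on fresh randomness.

Let $\pi_k(x)=P(\hat y_{k,t}=y_t\mid x_t=x)$. We make the smoothness assumption of [1].

**Assumption 1.** For some $L>0$ and a known $\alpha\in(0,1]$, we have $|\pi_k(x)-\pi_k(x')|\le L\|x-x'\|^\alpha$ for all $k,x,x'$.

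The regret with respect to optimal classification under complete information is

$$
R(T)=E\sum_{t=1}^T\Big[\max_k\big(\pi_k(x_t)-c_k\big)-\big(\pi_{a_t}(x_t)-c_{a_t}\big)\Big].
$$

Throughout, $p$ is as in (1). Positive constants $C,c$ may change from line to line. They are absolute in the lemmas and in Corollary 1, and may depend on $\alpha,d,L$ in regret bounds.

## IV. An Online Learning Algorithm for Anonymous Labels

### A. Estimating an accuracy

Consider $n+D$ consecutive slots, numbered from 1. In each of the first $n$ slots the learner observes a number $U_t$. The pair $(U_t,y_t)$ has a fixed law and is independent of everything up to the end of slot $t-1$. We wish to estimate $E[Uy]$. Fix $H\ge2$ with $n\ge D^2H$, and set

$$
\xi=(D^2H/n)^{1/p},\qquad B=\lceil n\xi^2/H\rceil .
$$

List the labels of the whole stream in order of delivery, breaking ties arbitrarily, and assign them to the slots in that order. Let $z_t$ be the label assigned to slot $t$.

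Call a slot *clear* if no label is outstanding at its end. The learner detects this by counting. For $D\ge2$, call every slot *eligible*. For $D=1$, call $t$ eligible if none of $t-B+1,\dots,t$ is clear, where slots before the start of the stream count as clear.

For each $\varphi\in\{0,\dots,B-1\}$, cut $\{1,\dots,n\}$ after every clear slot and after every eligible slot congruent to $\varphi$ modulo $B$. This gives a partition $\mathcal I_\varphi$ into blocks of length at most $2B$. With bars denoting averages over $1,\dots,n$, define

$$
\hat\theta[U]=\bar U\bar z+\frac1{nB}\sum_{\varphi}\sum_{I\in\mathcal I_\varphi}\Big(\sum_{t\in I}(U_t-\bar U)\Big)\Big(\sum_{t\in I}(z_t-\bar z)\Big).
$$

This estimator is linear in the sequence $U$.

**Lemma 1.** Suppose $EU^2\le V$ and $|U|\le\sqrt V/\xi$. Under every delay rule, $|\hat\theta[U]-E[Uy]|\le C\xi\sqrt V$ with probability at least $1-Ce^{-H}$.

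*Proof.* Rescale so that $V=1$. Put $\kappa=D$ if $D\ge2$, and $\kappa=1/B$ if $D=1$. Since $n\xi^2/H=D^2\xi^{2-p}\ge1$,

$$
BH\le2n\xi^2,\qquad B\le n,\qquad D\le\xi\sqrt n,\qquad \kappa\le\xi\sqrt B .
$$

Let $e_t$ be the sum of $z-y$ from the start of the stream through slot $t$. The first $j$ deliveries come from the first $j+D$ slots, so $|e_t|\le2D$. At a clear slot, $e_t=0$. If $D=1$ and $e_t\ne0$, then $y_t$ and $y_{t+1}$ were delivered together, so slot $t+1$ is clear.

*Step 1: local fluctuations.* Write $U'=U-EU$ and $y'=y-Ey$. For $1\le i\le\lceil n/B\rceil$, let $W_i=((i-3)B,iB]\cap[1,n]$. Let $M_i$ be the largest absolute sum of $U'$ or of $y'$ over a subinterval of $W_i$.

Both variables are bounded by $2/\xi$ and have variance at most 1. Independent centered variables satisfy the Marcinkiewicz–Zygmund inequality $E(\sum X_t)^{2k}\le(Ck)^kE(\sum X_t^2)^k$. Together with Doob's inequality, this gives

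$$
EM_i^{2k}\le (Ck)^k\,(12B/\xi^2)^{k-1}\,3B\qquad(k\ge1).
$$

Hence $E\exp(c\xi^2M_i^2/B)\le1+\xi^2$ for small $c$. Windows with the same index modulo 3 are disjoint. Markov's inequality in each residue class shows that, with probability at least $1-3e^{-H}$,

$$
\sum_iM_i^2\le C(n+BH/\xi^2)\le Cn,\qquad\text{and so}\qquad\sum_iM_i\le Cn/\sqrt B. \tag{2}
$$

Bernstein's inequality and $|\bar z-\bar y|\le4D/n$ give, with probability at least $1-4e^{-H}$,

$$
|\bar U-EU|+|\bar z-Ey|\le C\xi/\sqrt B. \tag{3}
$$

In particular, $|\bar U\bar z-EU\,Ey|\le C\xi$.

*Step 2: true labels and true means.* Write $U'(I)$ and $y'(I)$ for sums over $I$. Expanding the products,

$$
\frac1B\sum_\varphi\sum_{I\in\mathcal I_\varphi}U'(I)\,y'(I)=\sum_{t=1}^n\big(U_t'y_t'+A_ty_t'+S_tU_t'\big).
$$

Here $A_t$ and $S_t$ are the sums of $U'$ and $y'$ over the earlier slots of the block containing $t$, averaged over $\varphi$. They are determined by the end of slot $t-1$, and are bounded in absolute value by $M_{\lceil t/B\rceil}$.

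After subtracting $\mathrm{Cov}(U,y)$, the summands are martingale differences bounded by $CB/\xi$. On (2), their conditional variances sum to at most $CnB$. Freedman's inequality [20] implies that, for increments bounded by $b_0$, the probability that the variance sum is at most $\Sigma$ and the martingale exceeds $C(\sqrt{\Sigma H}+b_0H)$ in absolute value is at most $2e^{-H}$. Outside this event, the display is within $C(\sqrt{nBH}+BH/\xi)\le Cn\xi$ of $n\,\mathrm{Cov}(U,y)$.

*Step 3: the remaining errors.* The two factors used by the estimator on block $I$ are

$$
U'(I)-|I|(\bar U-EU)\qquad\text{and}\qquad y'(I)-|I|(\bar z-Ey)+e_{\max I}-e_{\min I-1}.
$$

Group the blocks by $i=\lceil\max I/B\rceil$. The blocks of group $i$ lie in $W_i$. By (2) and (3), the centering terms change the total by at most $C\sum_iB(M_i\xi/\sqrt B+\xi^2)\le Cn\xi$.

It remains to bound the terms containing $e$. The first factor is at most $M_i+C\sqrt B\le C\sqrt n$ in absolute value, so $e_0$ and $e_n$ contribute at most $CD\sqrt n\le Cn\xi$. Every other cut bordering a block of group $i$ lies in $W_i$. If $e_t\neq0$ at such a cut, then $t$ is eligible and is a cut for only one $\varphi$. Moreover,

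$$
\frac1B\sum_{t\in W_i\text{ eligible}}|e_t|\le6\kappa .
$$

For $D\ge2$ this is immediate. For $D=1$, an eligible slot with $e_t\ne0$ is followed by a clear slot. Such slots are therefore more than $B$ apart, and $W_i$ contains at most three.

After averaging over $\varphi$, these terms total at most $C\kappa\sum_i(M_i+\sqrt B)\le C\kappa n/\sqrt B\le Cn\xi$. ∎

### B. The algorithm and its regret

Our algorithm, *Classify with Anonymous Labels* (CwAL), runs in polynomial time. It partitions $[0,1]^d$ into $N=m^d$ equal hypercubes. Let $l_t$ be the index of the hypercube containing $x_t$.

> **CwAL**
>
> *Initialize.* Set $H=3N\ln K$ and $n_1=\lceil\max\{(4K)^{p/2}D^2H,\ 8N\ln(NT)\}\rceil$. Set $n_j=2^{j-1}n_1$, $\xi_j=(D^2H/n_j)^{1/p}$ and $\epsilon_j=\sqrt K\xi_j\le\frac12$. Let $\rho_1(k|l)=1/K$.
>
> *For phases $j=1,2,\dots$:*
>
> 1. For $n_j+D$ slots, draw $a_t\sim\rho_j(\cdot|l_t)$.
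> 2. Let $f_l$ be the frequency of hypercube $l$ in the first $n_j$ slots, and $\hat q_l=f_l+1/N$.
> 3. With $U_t^{l,k}=\mathbf 1\{l_t=l,a_t=k\}\,\hat y_t/\rho_j(k|l)$, set $\hat r_j(l,k)=\frac12\hat\theta[U^{l,k}]-c_kf_l$ and $\hat\Delta_j(l,k)=\max_{k'}\hat r_j(l,k')-\hat r_j(l,k)$.
> 4. Set $\rho'(k|l)=\big[K+K\hat\Delta_j(l,k)/(\epsilon_j\hat q_l)\big]^{-1}$, and add the remaining probability to a maximizer of $\hat r_j(l,\cdot)$.
> 5. Set $\rho_{j+1}=(1-\epsilon_{j+1})\rho'+\epsilon_{j+1}/K$.

**Theorem 1.** Let CwAL use $m=\lceil(T/(K^{p/2}D^2\ln K))^{1/(p\alpha+d)}\rceil$. Under Assumption 1 and every delay rule,

$$
R(T)\le CT\left(\frac{K^{p/2}D^2\ln K}{T}\right)^{\frac{\alpha}{p\alpha+d}} .
$$

*Proof.* Since $R(T)\le2T$, we may assume $T\ge K^{p/2}D^2\ln K$. It then suffices to show $R(T)\le CTm^{-\alpha}$.

A *table* is a map $g:[N]\to[K]$. Let $r(g)=E[\frac12y_t\hat y_{g(l_t),t}-c_{g(l_t)}]$, which is its expected reward minus $\frac12$, and let $\Delta(g)=\max_{g'}r(g')-r(g)$. Define $\hat r_j(g)$ and $\hat\Delta_j(g)$ by summing over the pairs $(l,g(l))$. Put $q_l=P(l_t=l)$ and $V_j(g)=\sum_lq_l/\rho_j(g(l)|l)$.

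Condition on the start of phase $j$. The variable $\sum_lU^{l,g(l)}_t$ has second moment $V_j(g)$ and is bounded by $K/\epsilon_j=\sqrt K/\xi_j$. Lemma 1, Hoeffding's inequality for the costs, and a union bound give

$$
|\hat r_j(g)-r(g)|\le C_0\,\xi_j\sqrt{K+V_j(g)}\quad\text{for all }g, \tag{4}
$$

except with probability $CK^Ne^{-H}\le Ce^{-N}$. A Chernoff bound gives $q_l\le2\hat q_l$ for all $l$, except with probability $1/T$. There are $O(\ln 2m)$ phases, so the exceptional events cost at most $CTm^{-\alpha}$.

As long as no exceptional event has occurred, we claim that for a large constant $C_1$,

$$
|\hat r_j(g)-r(g)|\le\tfrac12\Delta(g)+C_1\epsilon_j\quad\text{for all }g. \tag{5}
$$

For $j=1$ this follows from $V_1=K$. If (5) holds in phase $j$, then $|\max\hat r_j-\max r|\le C_1\epsilon_j$, and hence

$$
\tfrac12\Delta-2C_1\epsilon_j\le\hat\Delta_j\le\tfrac32\Delta+2C_1\epsilon_j. \tag{6}
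$$

Steps 4 and 5 of CwAL give $V_{j+1}(g)\le2K+4K\hat\Delta_j(g)/\epsilon_j$. By (4), the error in phase $j+1$ is at most

$$
C_0\epsilon_{j+1}\sqrt{3+8C_1+6\Delta(g)/\epsilon_j}\le\tfrac12\Delta(g)+\big(3C_0^2+C_0\sqrt{3+8C_1}\big)\epsilon_{j+1}.
$$

This proves (5) when $C_1$ is large enough.

A table whose entries are drawn from $\rho'$ has expected $\hat\Delta_j$ at most $\epsilon_j\sum_l\hat q_l=2\epsilon_j$. By (6), each slot of phase $j+1$ loses at most $C\epsilon_j$ against the best table. Summing a geometric series, the phases after the first lose at most $CT\epsilon_*$, where $\epsilon_*=\sqrt K(D^2H/T)^{1/p}\le Cm^{-\alpha}$.

The first phase loses at most $CT\min\{1,\epsilon_*^p\}+CN\ln(NT)\le CTm^{-\alpha}$. Finally, by Assumption 1, the best table loses at most $2L(\sqrt d/m)^\alpha$ per slot. ∎

## V. A Matching Lower Bound

**Theorem 2.** Let $m=\lceil(T/(K^{p/2}D^2))^{1/(p\alpha+d)}\rceil$. Suppose $m^\alpha\ge K^3$ and $m^d\ge100K\ln(4T)$, which holds for all large $T$. For every algorithm there are a data law satisfying Assumption 1 and a delay rule for which, with zero costs,

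$$
R(T)\ge cT\left(\frac{K^{p/2}D^2}{T}\right)^{\frac{\alpha}{p\alpha+d}} .
$$

The delay rule will store the dependence between labels and predictions in the *posterior mean* of a label that it holds back. This mean performs a slow random walk. The only information released is the small drift needed to keep the walk in a bounded interval. We first bound the cost of this drift, then construct the rule, and then prove the theorem.

### A. Confining a random walk

Fix $s\in(0,1]$, $0<\tau\le\min\{1/400,\sqrt s\}$ and $0\le\eta\le s/2$. For $|u|<1$ define

$$
\phi(u)=1-u^2,\qquad h(u)=\frac{100s\tau^2u}{\phi(u)},\qquad J(u)=\mathbf 1\{\phi(u)\ge200\tau\}.
$$

Consider a process that starts in $[-\frac12,\frac12]$. At each step, a variable $w\in[-1,1]$ is drawn with conditional mean zero and conditional second moment at most $s$. With probability $\eta$, independently of $w$ and the past, $u$ is reset to a point of $[-\tau,\tau]$. Otherwise it moves to

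$$
u'=u+\big(\tau wJ(u)-h(u)\big)G+\zeta. \tag{7}
$$

Here $|\zeta|\le s\tau^2$, and $G\in[\frac12,\frac65]$ has mean one given the past, $w$ and the absence of a reset. The *leak* of the step is $\lambda=\tau w(1-J(u))+h(u)$.

**Lemma 2.** On every path, $|u|<1$ and $|\lambda|\le2\tau$. There is $c_0>0$ such that, whenever $0<\gamma\tau^2\le c_0$,

$$
E\exp\Big(\gamma\sum_{t=1}^T\lambda_t^2\Big)\le3\exp(CT\gamma s^2\tau^4).
$$

*Proof.* We first show that $\phi(u)\ge100\tau$ always. This holds initially and after a reset. When it holds, $|h|\le s\tau$, so the move (7) has length at most $4\tau$ and changes $\phi$ by at most $8\tau$. This settles the case $J=1$. If $J=0$, then $u^2>\frac12$ and $|h|G\ge|\zeta|$, so the move is toward zero. The first two assertions follow.

Let $F=\phi^{-2}$, so that $F'=4u\phi^{-3}$ and $F''\le24F^2$. Along a move (7) we have $\phi\ge0.92\,\phi(u)$, and hence $F''\le36F(u)^2$. Also $F(u')\le2F(u)$, with or without a reset.

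Given the past and no reset, $|E(u'-u)+h|\le s\tau^2$ and $E(u'-u)^2\le8s\tau^2$. Taylor's formula gives

$$
EF(u')-F(u)\le s\tau^2F(u)^2(148-400u^2)\le s\tau^2\big(2400-2F(u)^2\big),
$$

where the last step uses $F^2\le16$ for $u^2\le\frac12$. A reset increases $F$ by at most $3\tau^2$. Including resets,

$$
EF(u')\le F(u)+s\tau^2\big(2402-F(u)^2\big). \tag{8}
$$

Next, $E\lambda^2\le s\tau^2(1-J)+10^4s^2\tau^4F$. We have both $1-J\le(200\tau)^2F$ and $1-J\le(200\tau)^4F^2$. Since $\tau^2\le s$, there is $C_2\ge1$ such that

$$
E\lambda^2\le C_2\min\{s\tau^4F,\ s^2\tau^4F^2\}. \tag{9}
$$

Set $c_0=1/(8C_2)$, $\beta=8C_2\gamma s\tau^2\le1$ and $W=1+\beta F$. By (9), each of $4\gamma E\lambda^2$ and $4\gamma\beta F\,E\lambda^2$ is at most $\frac12\beta s\tau^2F^2$. Using $e^{\gamma\lambda^2}\le1+2\gamma\lambda^2$ and (8),

$$
E\big[e^{\gamma\lambda^2}W(u')\big]\le EW(u')+4\gamma W(u)E\lambda^2\le(1+2402\beta s\tau^2)\,W(u).
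$$

Now iterate, using $W\ge1$ and the initial bound $W\le3$. ∎

### B. Concealing a dependence by reordering

An *observer* is any randomized procedure that, in each slot, generates numbers $v_t,w_t$ and then receives feedback. We require $|v_t|+|w_t|\le1$. We also require that, given any past history, $w_t$ has mean zero and second moment at most $s\in(0,1]$.

In slot $t$ a label is produced whose conditional mean, given everything so far, is $\epsilon(v_t+w_t)$. We will conceal the part $w_t$.

**Lemma 3.** There is $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0s^3$. There are a delay rule that reads only the stream $(v_t,w_t,y_t)$, and a simulator of feedback that reads only the stream $(v_t)$, such that for every observer and every event $A$ in its first $T$ slots,

$$
P(A)\le\Gamma\,Q(A)^{1/3},\qquad\Gamma=3\exp\big(CT(s\epsilon^2)^{p/2}/D^2\big).
$$

Here $P$ and $Q$ are the laws of the observer's history under the rule and under the simulator.

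*Proof.* Set

$$
(b,r,\eta)=\begin{cases}\big(\lfloor D/2\rfloor,\ \frac1{16},\ 0\big),&D\ge2,\\[2pt] \big(1,\ \frac18(s\epsilon^2)^{1/3},\ (s\epsilon^2)^{1/3}\big),&D=1,\end{cases}\qquad\tau=\frac{\epsilon}{br}.
$$

For small $\epsilon_0$ these parameters meet the conditions of Lemma 2, and $3\epsilon\le r\le\frac1{16}$ and $\eta\le\frac14$.

The rule consists of $b$ *stages* in series. A stage receives one sign per slot. It holds its first input and releases nothing in that slot. We first analyze a single stage that feeds an observer directly. Its input $y$ has conditional mean $\mu$, a function of $(v_t,w_t)$. Its nominal output mean is $\nu_0=\mu-\epsilon w_t/b$, and $|\mu|,|\nu_0|\le\epsilon$.

In Steps 1 and 2, probabilities are conditional on the observer's history, including the current $(v_t,w_t)$. Under this conditioning, $y$ is independent of the state of the stage. By Bayes' rule, the conditional law of that state depends only on past values of $(v,w)$ and past outputs, so the stage can compute it.

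Let $Y$ be the held sign, $\psi=EY$ and $u=\psi/r$. The stage aims at the output mean $\nu=\nu_0+r\lambda$, where $\lambda$ is the leak of Lemma 2. Thus

$$
\mu-\nu=r\big(\tau w_tJ(u)-h(u)\big). \tag{10}
$$

Initially $|u|\le\frac13$. We verify by induction that $u$ follows the dynamics of Lemma 2, so that $|\psi|,|\nu|\le r$ throughout.

*Step 1: the stage for $D\ge2$.* Normally the stage releases $Y$ and holds $y$. In an *exceptional move* it releases $y$ and keeps $Y$. This is permitted only if $Y$ is *fresh*, meaning that it arrived in the previous slot. No sign is therefore held for more than two slots.

The exceptional move is made only on the event

$$
\{Y\text{ is fresh and }Y=-y=\operatorname{sign}(\psi-\nu)\},
$$

and is randomized to have total probability $|\psi-\nu|/2\le\frac1{16}$.

To see that this is feasible, note that each output value has probability at least $\frac{15}{32}$. The posterior probability of an exceptional move in the previous slot is therefore at most $\frac2{15}$. So the displayed event has probability at least $(\frac{15}{32}-\frac2{15})\frac{15}{32}>\frac1{16}$.

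The output $z$ now has mean $\nu$. If $Y'$ is the new held sign, then $Y'+z=Y+y$ and $Y'z=Yy$. Hence $EY'=\psi+\mu-\nu$ and $E[Y'z]=\psi\mu$, which gives

$$
\psi'=E[Y'\mid z]=\frac{\psi+\mu-\nu+\psi\mu z}{1+\nu z}=\psi+(\mu-\nu)G,\qquad G=\frac{1+\psi z}{1+\nu z}. \tag{11}
$$

We have $EG=1$ and $G\in[\frac{15}{17},\frac{17}{15}]$. By (10), this is (7) with $\zeta=0$.

*Step 2: the stage for $D=1$.* The stage always releases $Y$. It either holds $y$ or *flushes*, releasing both signs. After a flush, it holds the next input and releases nothing in that slot. We count these two slots as one step.

Choose the joint probability of a flush and the value of $(Y,y)$ to be

$$
\frac\eta4\ \text{ for each of }(+,+),\,(-,-),\qquad\frac\eta4\pm\frac{\psi-(1-\eta)\nu}2\ \text{ for }(\pm,\mp).
$$

These numbers lie in $[0,\eta/2]$, and each pair has probability at least $\frac15$, so the choice is feasible. A flush has probability $\eta$, and its multiset is distributed as two independent fair signs. After a flush, $u$ is reset to a point with $|u'|\le\epsilon/r=\tau$.

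Given no flush, $z=Y$ has mean $\nu$. The flush contributes nothing to $E(Y+y)$ or $E[Yy]$, so conditioning on no flush divides both by $1-\eta$. Therefore

$$
\psi'=\frac{(\psi+\mu+\psi\mu z)/(1-\eta)-\nu}{1+\nu z}.
$$

This differs from (11) by at most $5\eta r$. Since $s\tau^2=64\eta$, we again obtain (7).

*Step 3: the information released by one stage.* Compare the stage with an ideal source that has the same pattern of deliveries and the same law of flushes, but whose single signs have conditional mean $\nu_0$. Write $P',Q'$ for the two laws of the observer's history over $T$ steps, and $\Lambda=dP'/dQ'$. If necessary, extend the observer beyond slot $T$ by $v=w=0$.

Each single sign adds $\chi=\ln\frac{1+\nu z}{1+\nu_0z}$ to $\ln\Lambda$, and flushes add nothing. We have $|\chi|\le\frac{16}{15}r|\lambda|$. Bounding relative entropy by chi-square divergence gives $E_{P'}\chi\le2r^2\lambda^2$. Hoeffding's lemma then gives, conditionally,

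$$
E_{P'}e^{2b\chi}\le e^{\gamma\lambda^2},\qquad\gamma=8b^2r^2 .
$$

Hence $E_{P'}[\Lambda^{2b}e^{-\gamma\sum\lambda_t^2}]\le1$. Moreover, $\gamma\tau^2=8\epsilon^2\le c_0$ and

$$
\gamma s^2\tau^4=8s^2\epsilon^4/(br)^2\le C(s\epsilon^2)^{p/2}/D^2 .
$$

The Cauchy–Schwarz inequality and Lemma 2 give $E_{Q'}\Lambda^{b+1}=E_{P'}\Lambda^b\le\Gamma$. By Hölder's inequality,

$$
P'(A)/\Gamma\le\big(Q'(A)/\Gamma\big)^{b/(b+1)}. \tag{12}
$$

For $D=1$ we have $\nu_0=\epsilon v_t$. The ideal source is then the required simulator, and the proof is complete.

*Step 4: composition for $D\ge2$.* For $0\le j\le b$, let source $j$ be silent for $j$ slots, and thereafter emit one sign per slot with conditional mean $\mu_j=\epsilon v_t+\epsilon(1-j/b)w_t$. Source 0 is the label stream, and source $b$ is the simulator.

Let stage $j$ be designed for $\mu=\mu_j$ and $\nu_0=\mu_{j+1}$. Its recursions and delay guarantee hold on every path, so it is well defined on any input. Stages $0,\dots,b-1$ in series delay each label by at most $2b\le D$.

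Let $P_j$ be the law obtained when source $j$ feeds stages $j,\dots,b-1$ and then the observer. The stages after stage $j$, together with the observer, themselves form an observer. So (12) applies to the pair $(P_j,P_{j+1})$. Iterating and using $(b/(b+1))^b\ge\frac13$ gives $P_0(A)\le\Gamma P_b(A)^{1/3}$. ∎

### C. Proof of Theorem 2

Let $x_t$ be uniform on a grid of $N=m^d$ points with spacing $1/m$. Let $\epsilon=cm^{-\alpha}$ with $c\le\min\{L,\epsilon_0\}$. All accuracies below lie in $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$. They therefore satisfy Assumption 1 on the grid, and extend to the cube with the same constants.

We may regard the learner as drawing a whole table $g_t$ before it sees $x_t$, and then playing $g_t(x_t)$. The entry at $x$ is drawn independently from the distribution that the learner would use if $x_t=x$. A delay rule that knows the algorithm can generate such a table with the correct joint law: it sets $g_t(x_t)=a_t$ and draws the other entries itself.

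The data law is indexed by a uniformly random $\sigma$, which we include in the observer's history. Let $A$ be the event that some $g_t$, $t\le T$, selects an optimal arm on at least $3N/4$ points. In both cases below, $1/K\le s\le80/K$, and we show that $Q(A)\le e^{-N/16}$.

*Case 1: $K\le80$.* Let $\sigma\in\{\pm1\}^N$. Arm 1 predicts a fair sign, and all other arms predict its opposite. The label has conditional mean $\epsilon\sigma(x_t)\hat y_{1,t}$. Take $v_t=0$, $w_t=\sigma(x_t)\hat y_{1,t}$ and $s=1$.

Under $Q$, each table is independent of $\sigma$. Hoeffding's inequality gives $Q(A)\le Te^{-N/8}\le e^{-N/16}$.

*Case 2: $K\ge81$.* Let $\sigma\in[K]^N$. The predictions are independent fair signs, and the label has conditional mean $\epsilon\hat y_{\sigma(x_t),t}$. Take $s=e^3/K\le\frac14$.

To keep the concealed part sparse, the rule gives up on some points, which we call *exposed*. Initially none is exposed. After $g_t$ is drawn, let $S$ be the set of unexposed points where $g_t=\sigma$. If $|S|>sN$, all of $S$ becomes permanently exposed.

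Given the called prediction, the label has mean $\epsilon\hat y_t\mathbf 1\{a_t=\sigma(x_t)\}$. Assign the quantity $\hat y_t\mathbf 1\{a_t=\sigma(x_t)\}$ to $v_t$ if $x_t$ is exposed and to $w_t$ otherwise, and set the other variable to zero. Then $w_t$ has conditional mean zero and second moment at most $s$.

Under $Q$, feedback depends on $\sigma$ only through the exposures. Fix all randomness except $\sigma$, and fix a possible list of exposures $(t_1,S_1),\dots,(t_k,S_k)$. By induction on time, this list determines the tables, and forces $\sigma=g_{t_i}$ on $S_i$. Its probability is therefore at most $K^{-\sum|S_i|}$.

Let $X$ be the final number of exposed points. For $i>sN$ we have $\binom Ni(e/K)^i\le(e^2/(sK))^i=e^{-i}$. Hence

$$
E_Qe^X\le\sum_{k\ge0}\Big(T\sum_{i>sN}\binom Ni(e/K)^i\Big)^k\le\sum_{k\ge0}\big(2Te^{-sN}\big)^k\le2 .
$$

The event $A$ implies $X\ge N/2$. So $Q(A)\le2e^{-N/2}\le e^{-N/16}$.

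*Conclusion.* Since $m^\alpha\ge K^3$, Lemma 3 applies. The choice of $m$ gives $T(s\epsilon^2)^{p/2}/D^2\le6400c^pN$, so $\Gamma\le3e^{N/96}$ for small $c$. Since $N\ge200$,

$$
P(A)\le3e^{N/96-N/48}\le\tfrac12 .
$$

Outside $A$, every table is suboptimal on at least a quarter of the grid, with gap at least $\epsilon/2$. As $x_t$ is independent of $(g_t,\sigma)$, the regret averaged over $\sigma$ is at least $T\epsilon/16$. Some $\sigma$ attains this average. ∎

The learner in this proof controls all $K$ functions directly. The bound therefore applies to every way of organizing the cooperation when the other learners receive no data of their own. In Case 1, all predictions are effectively visible and the delay rule ignores the learner's actions.

## VI. Extensions

### A. Supervised learning

Suppose that a learner watches an i.i.d. stream of instances for $n$ slots, receives the labels anonymously with delay bound $D$, and then outputs any classifier. It succeeds if, with probability at least $0.9$, its error is within $\epsilon$ of the best error in a class $\mathcal H$.

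**Corollary 1.** Let $\epsilon$ be smaller than an absolute constant. For finite $\mathcal H$, $CD^2\ln(2|\mathcal H|)/\epsilon^p$ slots suffice for all data laws and delay rules. For every $\mathcal H$ of VC dimension $\mathrm{vc}\ge400$, at least $cD^2\,\mathrm{vc}/\epsilon^p$ slots are necessary.

*Proof.* For the upper bound, apply Lemma 1 to the predictions of each classifier, with $V=1$ and $H=\ln|\mathcal H|+C$. Output a maximizer of $\hat\theta$.

For the lower bound, index $2N$ shattered points by $(l,o)\in[N]\times\{\pm1\}$, where $N=\lfloor\mathrm{vc}/2\rfloor$, and draw them uniformly. For uniform $\sigma\in\{\pm1\}^N$, give the label conditional mean $4\epsilon\sigma(l)o$. Apply Lemma 3 with $4\epsilon$ in place of $\epsilon$, and with $v_t=0$, $w_t=\sigma(l_t)o_t$ and $s=1$.

An output $f$ has excess error $2\epsilon\big(1-E_{l,o}[f(l,o)\sigma(l)o]\big)$. Under $Q$, $f$ is independent of $\sigma$. By Hoeffding's inequality, the excess error is then at most $\epsilon$ with probability at most $e^{-N/8}$. If $n\le cND^2/\epsilon^p$, then $\Gamma\le3e^{N/96}$, and the probability under $P$ is less than $\frac12$. ∎

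The two bounds match up to constants for the class of all classifiers on a finite set.

### B. Memoryless delays

Call a delay rule *memoryless* if the delay of $y_t$ depends only on $t$, on the data and the call in slot $t$, and on fresh randomness. For example, attacks may always take longer to confirm than normal traffic.

**Corollary 2.** For memoryless rules, CwAL with a different estimator satisfies Theorem 1 with $p=2$.

*Proof.* The proof of Theorem 1 needs only a linear estimator that satisfies the conclusion of Lemma 1, now with $\xi=(D^2H/n)^{1/2}$. Rescale to $V=1$. Split the phase into $\lfloor n/(4D)\rfloor\ge n/(8D)$ groups, each made of four consecutive intervals $I_1,\dots,I_4$ of length $D$.

In each group, let $Z$ be the sum of the labels delivered during $I_2\cup I_3$, and let $X=\sum_{I_2}U_t-\sum_{I_4}U_t$. The sum $Z$ contains all labels of $I_2$, and otherwise only labels of $I_1\cup I_3$. Since the slots are independent, $E[XZ]=D\,\mathrm{Cov}(U,y)$.

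The variables $XZ/D$ are independent across groups, are bounded by $6D/\xi$, and have second moments at most $18D$. By Bernstein's inequality, their average plus $\bar U\bar z$ is within $C\xi$ of $E[Uy]$ with probability at least $1-Ce^{-H}$. ∎

Thus anonymity changes the exponent in $T$ only when the delay mechanism has memory, as a queue does.

### C. Arbitrary context arrivals

The guarantees of [1] allow arbitrary context sequences. With anonymous labels, some restriction on the arrivals is necessary.

**Example 1.** Let two contexts $x,x'$ alternate, with labels $\sigma$ and $-\sigma$ for an unknown sign $\sigma$. Arm 1 predicts $+1$ at $x$ and $-1$ at $x'$, and arm 2 predicts the opposite. One arm is always right and the other always wrong, so Assumption 1 holds. Deliver the labels in pairs, which needs only $D=1$. Every delivery is $\{+1,-1\}$, so the observations do not depend on $\sigma$. For one value of $\sigma$, the regret is at least $T/2$.

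## VII. Conclusion

We determined how fast a learner can select among classifiers when delayed labels do not identify their instances. One slot of anonymous delay raises the cost of accuracy $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-8/3}$ samples. A second slot raises it to $\epsilon^{-4}$, and longer delays only multiply it by $D^2$. The regret bounds match for large horizons, except for the factor $(\ln K)^{\alpha/(p\alpha+d)}$, which we have not removed. The rates are worst-case over causal delay rules, and the rates for specific queueing disciplines remain open.

## References

[1] C. Tekin and M. van der Schaar, "Decentralized online big data classification – a bandit framework," arXiv:1308.4565, 2013.

[2] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, 2013.

[3] P. Joulani, A. György and C. Szepesvári, "Online learning under delayed feedback," *ICML*, 2013.

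[4] B. Li, T. Chen and G. B. Giannakis, "Bandit online learning with unknown delays," arXiv:1807.03205, 2018.

[5] C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder, "Bandits with delayed, aggregated anonymous feedback," *ICML*, 2018.

[6] N. Cesa-Bianchi, C. Gentile and Y. Mansour, "Nonstochastic bandits with composite anonymous feedback," *COLT*, 2018.

[7] Z. Wan, X. Sun and J. Zhang, "Bounded memory adversarial bandits with composite anonymous delayed feedback," arXiv:2204.12764, 2022.

[8] R. Busa-Fekete, H. Choi, T. Dick, C. Gentile and A. Muñoz Medina, "Easy learning from label proportions," *NeurIPS*, 2023.

[9] R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren and U. Stemmer, "Nearly optimal sample complexity for learning with label proportions," *ICML*, 2025.

[10] L. Applebaum, R. Busa-Fekete, A. Y. Chen, C. Gentile, T. Koren and A. Mokhtari, "Statistical learning from attribution sets," arXiv:2602.06276, 2026.

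[11] M. H. DeGroot and P. K. Goel, "Estimation of the correlation coefficient from a broken random sample," *Ann. Statist.*, 1980.

[12] D. Donoho, A. Flesia, U. Shankar, V. Paxson, J. Coit and S. Staniford, "Multiscale stepping-stone detection: detecting pairs of jittered interactive streams by exploiting maximum tolerable delay," *RAID*, 2002.

[13] A. Gloter and J. Jacod, "Diffusions with measurement errors. I. Local asymptotic normality," *ESAIM Probab. Stat.*, 2001.

[14] L. Zhang, P. Mykland and Y. Aït-Sahalia, "A tale of two time scales: determining integrated volatility with noisy high-frequency data," *J. Amer. Statist. Assoc.*, 2005.

[15] N. Abe and P. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[16] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire, "Taming the monster: a fast and simple algorithm for contextual bandits," *ICML*, 2014.

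[17] D. Simchi-Levi and Y. Xu, "Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, 2022.

[18] R. Ahlswede and A. Kaspi, "Optimal coding strategies for certain permuting channels," *IEEE Trans. Inf. Theory*, 1987.

[19] M. Bun and T. Steinke, "Concentrated differential privacy: simplifications, extensions, and lower bounds," *TCC*, 2016.

[20] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
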